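# ON THE APPROXIMABILITY OF BOX CONSTRAINED NONCONVEX QUADRATIC PROGRAM WITH FIXED DEGENERACY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Sun, Li, and Zheng improved the semidefinite programming (SDP) bound for a box constrained quadratic program in polynomial time when the degeneracy degree $r$ of the modified coefficient matrix is fixed. They asked how good the accompanying feasible solution is. We show that it has no positive worst-case guarantee, even for $r=1$. We then determine the best guarantee of any polynomial-time method, assuming that $\mathrm P\ne\mathrm{NP}$ and that a rational optimal SDP pair is supplied. For each fixed $r\ge1$ the approximation threshold is $1/(r+1)$. It rises to $1/(1+(1-\eta)r)$ when the least positive eigenvalue of the optimal slack matrix is at least $\eta\in[0,1]$ times the largest multiplier. For concave objectives, with quality measured against the range of the objective, the threshold is an explicit constant $\gamma_r$, with $\gamma_1=8/\pi^2$ and $\gamma_2=3/4$. Under the unique games conjecture, the threshold for weighted max-cut with $r=1$ is $32/(25+5\sqrt5)$.

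**Key words.** box constrained quadratic program, semidefinite relaxation, degeneracy degree, hardness of approximation, cell enumeration

**AMS subject classifications.** 90C20, 90C22, 68Q17

## 1. Introduction.

We study the problem

$$(P)\qquad \min\{f(x)=x^TQx+2c^Tx \mid x\in[-1,1]^n\},$$

where $Q$ is a symmetric matrix and $c\in\mathbb R^n$. Its Lagrangian dual has the SDP form

$$(D)\qquad \max\left\{-\tau-e^T\lambda \;\middle|\; H(\lambda,\tau):=\begin{pmatrix}Q+\operatorname{diag}(\lambda)&c\\c^T&\tau\end{pmatrix}\succeq0,\ \lambda\ge0\right\}.$$

Let $(\lambda^*,\tau^*)$ solve $(D)$, and put $H^*=H(\lambda^*,\tau^*)$ and $Q^*=Q+\operatorname{diag}(\lambda^*)$. The nullity $r$ of $Q^*$ is the *degeneracy degree*. We write $v(\cdot)$ for optimal values and $\bar f$ for the maximum of $f$ on the box. Note that $v(P)\le0$. A feasible point $x$ has

- *ratio* $\alpha$ if $f(x)\le\alpha v(P)$;
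- *range ratio* $\alpha$ if $\bar f-f(x)\ge\alpha(\bar f-v(P))$.

Without a restriction on $r$, Nemirovski, Roos, and Terlaky [18] obtained a ratio of order $1/\log n$. Minzer and Zheng [16] proved a nearly matching lower bound under quasi-polynomial reductions. Nesterov [19] and Ye [24] obtained constant range ratios, including $2/\pi$ for concave $f$. Briët, Regev, and Saket [5] showed that beating $2/\pi$ is NP-hard. For max-cut, the ratio $0.878\ldots$ of Goemans and Williamson [9] is optimal under the unique games conjecture [12], [13].

A small value of $r$ has been exploited in two ways. The first is better rounding. Briët, de Oliveira Filho, and Vallentin [4] improved $2/\pi$ for SDP solutions of fixed rank. For max-cut, Avidor and Zwick [2] treated ranks two and three, crediting the rank-two ratio $32/(25+5\sqrt5)$ to Goemans. Chang, Ghoshal, and Lee [6] treated every fixed rank in the presence of triangle inequalities.

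The second is to go beyond the SDP bound. Malik et al. [15] and Sun et al. [21] did this for binary programs, and Xia, Sun, Li, and Zheng [23] did it for $(P)$. For fixed $r$, the method of [23] enumerates the cells of a hyperplane arrangement, decides whether the duality gap is zero, and otherwise strictly reduces it. For unrestricted $r$, recognizing a zero gap is NP-complete even when an optimal SDP pair is supplied [3]. The method of [23] also produces a feasible point $x_s$, whose theoretical quality was left open.

Since the SDP bound can be beaten for fixed $r$, a worst-case duality gap is not by itself an obstacle to better algorithms. In this paper we prove that the obstacle is nevertheless real. Let $\xi^H$ be the least positive eigenvalue of $H^*$, with $\xi^H=\infty$ if $H^*=0$, and let $\lambda_{\max}=\max_i\lambda_i^*$. Define

$$\gamma_r=\frac{r+1}{\pi}\left(\frac{\Gamma((r+1)/2)}{\Gamma(r/2+1)}\right)^2 .$$

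We call $\alpha$ the *threshold* of a class if, for every $\varepsilon>0$, achieving $\alpha-\varepsilon$ is possible in polynomial time and achieving $\alpha+\varepsilon$ is NP-hard. For fixed $r\ge1$ and rational $\eta\in[0,1]$, we obtain the following.

| Instances of degeneracy degree $r$ | Measure | Threshold |
|---|---|---|
| all | ratio | $1/(r+1)$ |
| $\xi^H\ge\eta\lambda_{\max}$ | ratio | $1/(1+(1-\eta)r)$ |
| $Q\preceq0$ | range ratio | $\gamma_r$ |
| all, with $r=1$ | range ratio | between $4/5$ and $8/\pi^2\approx0.8106$ |
| weighted max-cut with $r=1$, under the unique games conjecture | range ratio | $32/(25+5\sqrt5)$ |

As in [23], an exact solution of the relaxation is taken as given. Specifically, our algorithms receive a rational optimal primal-dual pair, and our lower bounds hold with such a pair supplied. For max-cut the pair has entries in $\mathbb Q(\sqrt5)$.

The constants $1/(r+1)$, $\gamma_r$, and $32/(25+5\sqrt5)$ come from known rounding arguments. Our main contribution is the matching hardness, which to our knowledge was not known for any fixed $r\ge1$. The idea is to place a fixed configuration with a large duality gap in the null space of $H^*$. A hard problem is then encoded in a second eigenspace *on the same variables*. The relaxation has the same optimal solution whatever the hard problem is, while a solution of the hard problem gives a much better binary point.

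Section 2 collects facts about the relaxation, and section 3 proves the lower bounds. Section 4 gives the matching algorithms. Section 5 treats the case $r=1$ and the point $x_s$. Section 6 deals with max-cut, and section 7 concludes.

We write $e$ for an all-ones vector and $A\bullet B=\operatorname{Tr}(AB)$, and we set $k=r+1$. The random vector $U$ is uniform on the unit sphere of $\mathbb R^k$, and $G$ is an independent standard normal variable. With $m_r=\mathbb E|U_1|$ we have $\gamma_r=km_r^2$.

## 2. SDP relaxations and optimality conditions.

The conic dual of $(D)$ is

$$(P_s)\qquad\min\left\{\tilde Q\bullet X\;\middle|\;X=\begin{pmatrix}Y&x\\x^T&1\end{pmatrix}\succeq0,\ Y_{ii}\le1\right\},\qquad \tilde Q=\begin{pmatrix}Q&c\\c^T&0\end{pmatrix}.$$

We use the following facts from [23, section 2]. Both programs attain the value $v(D)$, and the solution of $(D)$ is unique. A feasible pair is optimal if and only if

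$$H(\lambda,\tau)X=0,\qquad \lambda_i(Y_{ii}-1)=0\quad(i=1,\dots,n).\tag{2.1}$$

Moreover, $H^*$ has nullity $k$, so every optimal $X^*$ has rank at most $k$. By eigenvalue interlacing, $\xi^H$ is at least the least positive eigenvalue $\xi_{r+1}$ of $Q^*$, which is the quantity used in [23].

The next lemma produces instances with a prescribed slack matrix.

**LEMMA 2.1.** *Let $W$ be an $(n+1)\times k$ matrix of rank $k$ whose rows are unit vectors. Let $H\succeq0$ have the column space of $W$ as its null space. Given $\lambda\ge0$, define $Q,c,\tau$ by $H=H(\lambda,\tau)$. Then $WW^T$ and $(\lambda,\tau)$ form a strictly complementary optimal pair, and the degeneracy degree is $k-1$.*

*Proof.* The pair is feasible and satisfies (2.1), and the two ranks add up to $n+1$. Since $H\succeq0$, we have $Q^*x=0$ if and only if $(x,0)\in\ker H$. The last row of $W$ is nonzero, so these vectors form a subspace of codimension one in $\ker H$. ∎

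## 3. Lower bounds for fixed degeneracy degree.

In this section we state a hard problem about subspaces and embed it in the slack matrix.

### 3.1. A hard subspace problem.

A *smooth label cover* instance consists of a regular graph $(V,E)$ and, for each edge $h$ and each endpoint $w$ of $h$, a map $\pi_{h,w}:\{1,\dots,L\}\to\{1,\dots,L'\}$. A labeling $\ell:V\to\{1,\dots,L\}$ satisfies $h=ww'$ if $\pi_{h,w}(\ell(w))=\pi_{h,w'}(\ell(w'))$.

**LEMMA 3.1** (see [11] and [5, Theorem 2.1]). *For all $\zeta_1,\zeta_2>0$ there are constants $L,L'$, and a constant $d$ depending only on $\zeta_1$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a fraction $\zeta_1$ of the edges. This holds even when*

(i) *for each $w$ and $j\ne j'$, at most a fraction $\zeta_2$ of the edges $h$ at $w$ have $\pi_{h,w}(j)=\pi_{h,w}(j')$;*

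(ii) *every fiber of every $\pi_{h,w}$ has at most $d$ elements;*

(iii) *every set of $t|V|$ vertices spans at least $t^2|E|/2$ edges.*

The following consequence, including its proof, is implicit in [11] and [5, section 3]. We give it in the form we need.

**LEMMA 3.2.** *For each $\sigma\in(0,1)$ there is an $L$ such that, given a finite set $V$ and a rational subspace $\mathcal B\subseteq(\mathbb R^L)^V$, it is NP-hard to distinguish the following cases.*

(a) *Some $b\in\mathcal B$ has every block $b_w$ equal to a standard basis vector.*

(b) *Every $b\in\mathcal B$ with $\mathbb E_w\|b_w\|^2\le2$ has $\|b_w\|_\infty\le\sigma$ for all but a fraction $\sigma$ of the $w\in V$.*

*Proof.* Apply Lemma 3.1 with $\zeta_1=\sigma^8/4096$ and $\zeta_2=\sigma^2/(16q^2)$, where $q=64d^2/\sigma^3$. Define $\mathcal B$ by the equations

$$\sum_{j\in\pi_{h,w}^{-1}(l)}b_{wj}=\sum_{j\in\pi_{h,w'}^{-1}(l)}b_{w'j}\qquad(h=ww'\in E,\ 1\le l\le L').\tag{3.1}$$

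A labeling that satisfies every edge gives (a).

Suppose that some $b$ violates (b). By Markov's inequality, the set

$$V_0=\{w\mid\|b_w\|_\infty>\sigma,\ \|b_w\|^2\le4/\sigma\}$$

has at least $\sigma|V|/2$ elements. It therefore spans at least $\sigma^2|E|/8$ edges. For $w\in V_0$ let

$$A_w=\{j\mid|b_{wj}|\ge\sigma/(4d)\},\qquad B_w=\{j\mid|b_{wj}|\ge\sigma/2\}.$$

Then $|A_w|\le q$ and $1\le|B_w|\le16/\sigma^3$. By (i), at most $\zeta_2q^2|E|$ edges $h$ have an endpoint $w\in V_0$ at which $\pi_{h,w}$ is not injective on $A_w$. After discarding them, at least $\sigma^2|E|/16$ edges remain inside $V_0$.

Let $h=ww'$ be a remaining edge. Choose $j$ with $|b_{wj}|>\sigma$ and put $l=\pi_{h,w}(j)$. By (ii) and injectivity, the left side of (3.1) exceeds $3\sigma/4$ in absolute value. On the right side, at most one index lies in $A_{w'}$, and the others contribute at most $\sigma/4$. Hence some $j'\in B_{w'}$ has $\pi_{h,w'}(j')=l$.

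Label each $w\in V_0$ independently and uniformly from $B_w$. The expected fraction of satisfied edges is at least $(\sigma^2/16)(\sigma^3/16)^2=\zeta_1$. Thus (b) holds for every negative instance of Lemma 3.1. ∎

### 3.2. Construction of the instances.

Fix $r\ge1$, a rational $\eta\in(0,1]$, an integer $M\ge1$, a number $\beta\in\{0,1\}$, and $\sigma\in(0,1)$.

Rational points are dense on the unit sphere. Hence there is a finite multiset $\mathcal U$ of rational unit vectors in $\mathbb R^k$ whose uniform element $u$ can be coupled with $U$ so that $\mathbb E\|u-U\|\le\sigma$. Taking all images under signed coordinate permutations preserves this property and gives $\mathbb E\,uu^T=I/k$.

Let $(V,\mathcal B)$ be an instance from Lemma 3.2. Consider the random triple $(w,u,\omega)$, where $w\in V$ and $u\in\mathcal U$ are independent and uniform. Given $w$ and $u$, the entries of $\omega\in\{-1,1\}^L$ are independent with mean $\beta u_1$.

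The probabilities of the pairs $(u,\omega)$ are rational constants. By repeating triples, we may therefore regard this distribution as uniform on $N$ points, where $N$ is a constant multiple of $|V|$. The multiple can be as large as we wish. We identify vectors in $\mathbb R^N$ with functions on these points, so that $\mathbb E$ is the average over coordinates.

Define

$$S_0=\{a^Tu\mid a\in\mathbb R^k\},\qquad S_1=\Big\{\sum_{j=1}^Lb_{wj}(\omega_j-\beta u_1)\ \Big|\ b\in\mathcal B\Big\}.$$

These subspaces are orthogonal, because functions in $S_1$ have mean zero given $(w,u)$. Let $\Pi_0,\Pi_1$ be the orthogonal projectors onto them, and set

$$H=\eta\Pi_1+M(I-\Pi_0-\Pi_1).\tag{3.2}$$

The null space of $H$ is $S_0$. It is the column space of the matrix $W$ whose row at $(w,u,\omega)$ is $u^T$. Lemma 2.1, with $n=N-1$ and $\lambda=e$, gives an instance of $(P)$ with degeneracy degree $r$ and $\xi^H\ge\eta=\eta\lambda_{\max}$. The instance and its optimal pair are rational and computable in polynomial time.

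Put $F(z)=z^T(I-H)z/N$. Then

$$f(x)=-NF(x,1)+1-\tau^*,\qquad v(D)=-N+1-\tau^*,\qquad0\le\tau^*\le M.\tag{3.3}$$

To bound $F$, define

$$\psi_M(y)=\max_{|s|\le1}\{s^2-M(s-y)^2\},$$

$$\Psi(M,\beta)=\sup_{a\in\mathbb R^k,\ t\ge0}\mathbb E\,\psi_M\Big(a^TU+t\sqrt{1-\beta^2U_1^2}\;G\Big).$$

Note that $\psi_M\le1$ and $\Psi\ge0$.

**LEMMA 3.3.** *In case* (a) *of Lemma 3.2, some $z\in\{-1,1\}^N$ has $F(z)=1-\eta(1-\beta^2/k)$. In case* (b), *every $z\in[-1,1]^N$ satisfies*

$$F(z)\le\Psi(M,\beta)+\sigma+2M\big((2+\sqrt k)\sigma+2\sqrt\sigma\big).\tag{3.4}$$

*Proof.* In case (a), let $\ell(w)$ be the position of the nonzero entry of $b_w$. Take

$$z=\omega_{\ell(w)}=\beta u_1+(\omega_{\ell(w)}-\beta u_1).$$

The first term lies in $S_0$. The second lies in $S_1$ and has mean square $1-\beta^2/k$. This gives the stated value.

In case (b), let $y=(\Pi_0+\Pi_1)z$. By (3.2),

$$F(z)\le\mathbb E[z^2-M(z-y)^2]\le\mathbb E\,\psi_M(y).\tag{3.5}$$

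Write $y=a^Tu+\sum_jb_{wj}(\omega_j-\beta u_1)$ with $b\in\mathcal B$. We have

$$1\ge\mathbb E\,y^2=\|a\|^2/k+(1-\beta^2/k)\,\mathbb E_w\|b_w\|^2 .$$

Since $k\ge2$, it follows that $\|a\|\le\sqrt k$ and $\mathbb E_w\|b_w\|^2\le2$. By (b), the vertices with $\|b_w\|_\infty>\sigma$ contribute at most $\sigma$ to (3.5).

Fix any other vertex $w$. Let $y_w$ denote $y$ conditioned on $w$, and put

$$\tilde y_w=a^TU+\|b_w\|\sqrt{1-\beta^2U_1^2}\;G .$$

We use the mean central limit theorem [10]. If $Z_j$ are independent and centered with total variance $s^2>0$, and $\varphi$ is 1-Lipschitz, then

$$\Big|\mathbb E\varphi\Big(\sum_jZ_j\Big)-\mathbb E\varphi(sG)\Big|\le s^{-2}\sum_j\mathbb E|Z_j|^3.$$

Apply this, given $u$, to $Z_j=b_{wj}(\omega_j-\beta u_1)$. Since $|Z_j|\le2\sigma$, the error is at most $2\sigma$. There is no error if $s=0$.

Next replace $u$ by $U$ through the coupling. Using $|\sqrt p-\sqrt{p'}|\le\sqrt{|p-p'|}$, we obtain

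$$|\mathbb E\varphi(y_w)-\mathbb E\varphi(\tilde y_w)|\le2\sigma+\sqrt k\,\sigma+\|b_w\|\sqrt{2\sigma}.\tag{3.6}$$

The variables $y_w$ and $\tilde y_w$ have equal second moments. Also, the function

$$\psi_M(y)+My^2=\max_{|s|\le1}\{2Msy-(M-1)s^2\}$$

is $2M$-Lipschitz. Hence $\mathbb E\psi_M(y_w)$ exceeds $\Psi(M,\beta)$ by at most $2M$ times the right side of (3.6). Averaging over $w$ and using $\mathbb E_w\|b_w\|\le\sqrt2$ gives (3.4). ∎

**LEMMA 3.4.** *We have* (i) $\limsup_{M\to\infty}\Psi(M,1)\le1/k$ *and* (ii) $\Psi(1,0)\le\gamma_r$.

*Proof.* (i) For $M>1$,

$$\psi_M(y)\le\frac M{M-1}y^2,\qquad\psi_M(y)\le1-M(|y|-1)_+^2.$$

Consider any sequence $y_M=a_M^TU+t_M\sqrt{1-U_1^2}\,G$ with $M\to\infty$ and $\mathbb E\psi_M(y_M)\ge0$. The second inequality gives $\mathbb E(|y_M|-1)_+^2\le1/M$. Thus $\mathbb Ey_M^2$ is bounded, and so is $(a_M,t_M)$.

At any limit point $(a,t)$, the corresponding variable lies in $[-1,1]$ almost surely. Since $|U_1|<1$ almost surely, this forces $t=0$ and then $\|a\|\le1$. Therefore $\limsup\mathbb Ey_M^2\le1/k$, and the first inequality proves (i).

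(ii) Here $\psi_1(y)=2|y|-y^2$. Let $g$ be a standard normal vector in $\mathbb R^k$, independent of $U$. Then $a^TU+tG$ is distributed as the first coordinate of the rotation invariant vector $Z=\|a\|U+tg$. Consequently,

$$\mathbb E\psi_1(a^TU+tG)=\mathbb E\big[2m_r\|Z\|-\|Z\|^2/k\big]\le km_r^2=\gamma_r.\qquad∎$$

### 3.3. Hardness of approximation.

We can now prove the main result.

**THEOREM 3.1.** *Fix $r\ge1$, a rational $\eta\in(0,1]$, and $\varepsilon>0$. For each item below there is a polynomial-time map from Boolean formulas to instances of $(P)$ with degeneracy degree $r$, $\lambda^*=e$, and $\xi^H\ge\eta$. The map also supplies a rational, strictly complementary optimal pair.*

(i) *Satisfiable and unsatisfiable formulas give, respectively,*

$$\frac{v(P)}{v(D)}\ge1-\frac{\eta r}{r+1}-\varepsilon\qquad\text{and}\qquad\frac{v(P)}{v(D)}\le\frac1{r+1}+\varepsilon.$$

(ii) *All instances have $Q\preceq0$ and $0\le\bar f\le\varepsilon|v(D)|$. Satisfiable and unsatisfiable formulas give, respectively,*

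$$\frac{v(P)}{v(D)}\ge1-\eta-\varepsilon\qquad\text{and}\qquad\frac{v(P)}{v(D)}\le\gamma_r+\varepsilon.$$

*Proof.* For (i), take $\beta=1$ and use Lemma 3.4 to choose $M$ with $\Psi(M,1)\le1/k+\varepsilon/3$. For (ii), take $\beta=0$ and $M=1$. In both cases choose $\sigma$ so that the error terms in (3.4) total at most $\varepsilon/3$.

On the box we have $|F|\le M$. By (3.3), if $N$ is large enough in terms of $M$ and $\varepsilon$, then $v(P)/v(D)$ is within $\varepsilon/3$ of $\max_xF(x,1)$. Since $F$ is even, the binary vector in Lemma 3.3 can be taken with last entry 1. Lemmas 3.2–3.4 now give the four inequalities.

In (ii) we have $H\preceq I$. Hence $Q\preceq0$ and $F\ge0$. By (3.3), $0=f(0)\le\bar f\le1$, and $1\le\varepsilon|v(D)|$ for large $N$. ∎

**COROLLARY 3.1.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $r\ge1$, a rational $\eta\in[0,1]$, and $\varepsilon>0$. Consider instances of degeneracy degree $r$ with a rational optimal pair supplied.*

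(i) *No polynomial-time algorithm has ratio $1/(1+(1-\eta)r)+\varepsilon$ on all instances with $\xi^H\ge\eta\lambda_{\max}$.*

(ii) *No polynomial-time algorithm has range ratio $\gamma_r+\varepsilon$ on all instances with $Q\preceq0$.*

(iii) *For every polynomial-time computable lower bound $\nu\le v(P)$, there are instances with $v(D)<0$ and*

$$v(P)-v(D)\ge\Big(\frac r{r+1}-\varepsilon\Big)|v(D)|,\qquad\nu-v(D)\le\varepsilon|v(D)|.$$

*Proof.* As the error in Theorem 3.1(i) tends to zero, the quotient of its two bounds tends to $1/(1+(1-\eta)r)$. An algorithm with a larger ratio would therefore decide satisfiability. For $\eta=0$, apply the theorem with a small positive $\eta$.

Part (ii) follows in the same way from Theorem 3.1(ii) with small $\eta$, because range ratio $\alpha$ means $f(x)\le\alpha v(P)+(1-\alpha)\bar f$.

For (iii), use Theorem 3.1(i) with $\eta$ and the error both at most $\varepsilon/2$. If (iii) failed, then $\nu-v(D)>\varepsilon|v(D)|$ would hold exactly for the unsatisfiable formulas. ∎

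*Remark* 3.1. By Lemma 4.1 below, the duality gap never exceeds $\frac r{r+1}|v(D)|$. The gaps in (iii) are thus essentially the largest possible. Also, the rows of $W$ take only a bounded number of values. The hyperplane arrangement of [23] therefore has a bounded number of cells on the hard instances.

## 4. Computation of feasible solutions.

In this section we show that the constants in Corollary 3.1(i) and (ii) are attained up to any $\varepsilon>0$.

### 4.1. Indefinite objectives.

We start with the standard argument by rank-one decomposition.

**LEMMA 4.1.** *There is a feasible $x$ with $f(x)\le v(D)/k$. Given a rational $X^*$, a feasible $x$ with $f(x)\le(1-\varepsilon)v(D)/k$ can be found in polynomial time.*

*Proof.* Write $X^*=\sum_{j=1}^kz^j(z^j)^T$. Each $z^j$ lies in $[-1,1]^{n+1}$, because the diagonal entries of $X^*$ are at most 1. One of these vectors, say $z=(x,t)$, satisfies $z^T\tilde Qz\le v(D)/k$. Since $|t|\le1$,

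$$\min\{f(x),f(-x)\}\le x^TQx+2tc^Tx=z^T\tilde Qz.$$

For rational $X^*$, symmetric elimination gives each $z^j$ as a rational vector times the square root of a rational number. Rounding that square root down proves the second claim. ∎

We combine this with a search over a few directions of nonconvexity, in the manner of Vavasis [22].

**THEOREM 4.1.** *Fix $r\ge1$, a rational $\eta\in[0,1]$, and $\varepsilon>0$. On instances of degeneracy degree $r$ with $\xi^H\ge\eta\lambda_{\max}$ and a rational optimal pair supplied, the ratio $1/(1+(1-\eta)r)-\varepsilon$ is achievable in polynomial time.*

*Proof.* Let $\mathcal L(x)=f(x)+\sum_i\lambda_i^*(x_i^2-1)$. On the box, $v(D)\le\mathcal L(x)\le f(x)$. Let $\Pi$ be the orthogonal projector onto $\ker H^*$. For $p\in\ker H^*$ define

$$g_p(x)=\eta f(x)+(1-\eta)\mathcal L(x)+\lambda_{\max}\|\Pi(x,1)-p\|^2.$$

The quadratic part of $g_p$ is given by the leading $n\times n$ block of $H^*+\lambda_{\max}\Pi$, minus $\eta\operatorname{diag}(\lambda^*)$. By assumption $H^*+\lambda_{\max}\Pi\succeq\eta\lambda_{\max}I$. Hence $g_p$ is convex.

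Let $p$ range over a rational $\sqrt{\varepsilon'}$-net of the ball of radius $\sqrt{n+1}$ in $\ker H^*$. For fixed $k$ and $\varepsilon'$, a grid of polynomial size suffices. Minimize each $g_p$ over the box, and let $x'$ attain the least value.

For an optimal solution $x$ of $(P)$, some net point is within $\sqrt{\varepsilon'}$ of $\Pi(x,1)$. Therefore

$$\eta f(x')+(1-\eta)v(D)\le v(P)+\varepsilon'\lambda_{\max}.$$

By Lemma 4.1 we can find $x''$ with $kf(x'')\le v(D)+\varepsilon'|v(D)|$. The same lemma gives

$$\lambda_{\max}\le e^T\lambda^*+\tau^*=|v(D)|\le k|v(P)|.$$

The better of $x'$ and $x''$, call it $\hat x$, thus satisfies

$$\big(\eta+(1-\eta)k\big)f(\hat x)\le(1-2k\varepsilon')v(P).$$

Since $\eta+(1-\eta)k=1+(1-\eta)r$, it remains to take $\varepsilon'\le\varepsilon/(2k)$. ∎

The hypothesis of Theorem 4.1 holds in particular when $\xi_{r+1}\ge\eta\lambda_{\max}$. Our claim of sharpness is for the class defined by $\xi^H$.

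### 4.2. Concave objectives and cell enumeration.

For $z\in[-1,1]^{n+1}$ with $z_{n+1}=\pm1$, put $x(z)=z_{n+1}(z_1,\dots,z_n)^T$. This point is feasible, and $f(x(z))=z^T\tilde Qz$. The next result combines the scaled rounding of [24] with the rank-dependent analysis of [4].

**PROPOSITION 4.1.** *Fix $r\ge1$ and $\varepsilon>0$. On instances of degeneracy degree $r$ with $Q\preceq0$ and a rational optimal pair supplied, the range ratio $\gamma_r-\varepsilon$ is achievable in polynomial time.*

*Proof.* Let $X^*$ be the Gram matrix of $a_1,\dots,a_{n+1}\in\mathbb R^k$, and set $z_i=\|a_i\|\operatorname{sgn}(a_i^TU)$. Rotation invariance gives $\mathbb E[z_iU]=m_ra_i$. Thus $z_i-km_ra_i^TU$ is uncorrelated with every linear function of $U$. It follows that

$$\mathbb E\,zz^T=\gamma_rX^*+(1-\gamma_r)X',$$

where $X'\succeq0$ has the same diagonal as $X^*$.

Let $Y'$ and $x'$ be the blocks of $X'$. Then $x'$ lies in the box and $Y'\succeq x'x'^T$. Since $Q\preceq0$, we get $\tilde Q\bullet X'\le f(x')\le\bar f$. Hence

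$$\mathbb E\,[\bar f-f(x(z))]\ge\gamma_r(\bar f-v(D))\ge\gamma_r(\bar f-v(P)).$$

The vector $z$ is constant on each cell of the arrangement $\{a_i^TU=0\}$, where zero vectors $a_i$ are omitted. These cells correspond to the cells cut out by the coordinate hyperplanes in the rational subspace $\operatorname{range}(X^*)$. They can be enumerated in polynomial time [1], and the best cell is at least as good as the average.

Finally, evaluating $f$ at points of $\{0,\pm1\}^n$ with at most two nonzero entries shows that all entries of $Q$ and $c$ are $O(\bar f-v(P))$. It therefore suffices to round the numbers $\|a_i\|$ down to accuracy $O(\varepsilon/n^2)$. ∎

## 5. The case *r* = 1.

This case receives special attention in [23]. We first bound the range ratio without assuming concavity, and then examine the point $x_s$.

### 5.1. Range ratio for indefinite objectives.

The following argument uses Fourier inversion on the circle, in the spirit of Krivine's treatment of the Grothendieck constant of order two [14].

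**THEOREM 5.1.** *If $r=1$, then $\bar f-v(P)\ge\frac45(\bar f-v(D))$. If a rational optimal pair is supplied, the range ratio $4/5-\varepsilon$ is achievable in polynomial time for each $\varepsilon>0$.*

*Proof.* Write $X^*_{ij}=s_is_j\cos(\phi_i-\phi_j)$, where $0\le s_i\le1$ and $s_{n+1}=1$. For odd $m\ge1$ and uniform $t\in[0,2\pi)$, put

$$z_i^m=s_i\operatorname{sgn}\cos(m\phi_i-t),\qquad Z_m=\mathbb E\,z^m(z^m)^T.$$

The Fourier series of the square wave gives

$$(Z_m)_{ij}=\frac8{\pi^2}s_is_j\sum_{l\text{ odd}}\frac{\cos(lm(\phi_i-\phi_j))}{l^2}.$$

Let $\mu$ be the Möbius function and let $\kappa_m=\pi^2\mu(m)/(8m^2)$. All series converge absolutely, so Möbius inversion yields $X^*=\sum_{m\text{ odd}}\kappa_mZ_m$. Taking Euler products over the odd primes,

$$\sum_{m\text{ odd}}\kappa_m=\frac{\pi^2}8\prod_{p>2}(1-p^{-2})=1,\qquad\sum_{m\text{ odd}}|\kappa_m|=\frac{\pi^2}8\prod_{p>2}(1+p^{-2})=\frac32.$$

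The positive coefficients therefore add up to $5/4$.

The numbers $D_m=\bar f-\mathbb Ef(x(z^m))$ lie in $[0,\bar f-v(P)]$. For every integer $m_0\ge1$,

$$\bar f-v(D)=\sum_{m\text{ odd}}\kappa_mD_m\le\frac54\max_{m\le m_0}D_m+\frac2{m_0}(\bar f-v(P)).$$

Letting $m_0\to\infty$ proves the first claim.

For the second, take $m_0=O(1/\varepsilon)$. Each $z^m$ is constant on each of at most $2(n+1)$ arcs of values of $t$. We return the best of the resulting points over all odd $m\le m_0$. As in Proposition 4.1, it suffices to use rational approximations of $s_i$ and $\phi_i/\pi$ with accuracy $O(\varepsilon/n^2)$. ∎

By Corollary 3.1(ii), the constant $4/5$ cannot be raised above $8/\pi^2$ unless $\mathrm P=\mathrm{NP}$.

### 5.2. An illustrative example.

We recall the definition of $x_s$ from [23, Theorem 3.1 and Remark 4.1] in the case where all multipliers are positive. Let

$$C=\{x\mid Q^*x+c=0\},\qquad\Lambda(\theta)=\{y\mid1-\theta\le y_i^2\le1\text{ for all }i\},$$

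and let $\delta(\theta)$ be the distance between these sets. If $\delta(0)>0$, a unique $\theta^*\in(0,1)$ satisfies $\xi_{r+1}\delta^2(\theta^*)=\theta^*\min_i\lambda_i^*$. The point $x_s$ is obtained by rounding to $\pm1$ the entries of a point of $\Lambda(\theta^*)$ nearest to $C$.

*Example* 5.1. Let $0<a\le1/2$ and $b=\sqrt{1-a^2}$. Both can be rational with $a$ arbitrarily small. Put $q=\lceil4/a^4\rceil$ and $m=\lceil q/a\rceil$. With blocks of lengths $m,m,q,q$, define

$$x^0=(ae,-ae,be,be),\qquad u=(be,be,ae,-ae),\qquad Q=-\frac{uu^T}{\|u\|^2},\qquad c=-x^0.$$

We have $u^Tx^0=0$ and $(x_i^0)^2+u_i^2=1$. Hence (2.1) holds with

$$\lambda^*=e,\qquad\tau^*=\|x^0\|^2,\qquad x=x^0,\qquad Y=x^0(x^0)^T+uu^T.$$

Thus $Q^*$ is the projector onto $u^\perp$, $r=1$, $\xi_2=1$, and $C=\{x^0+tu\mid t\in\mathbb R\}$. The first two blocks show that $C$ contains no binary point, so $\delta(0)>0$.

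Let $x^0+tu\in C$ and $y\in\Lambda(\theta^*)$ be any nearest pair. Their squared distance is $\theta^*<1$. The last two blocks then give $q(b+a|t|-1)_+^2<1$, so that

$$a|t|<1-b+\frac{a^2}2=a^2\Big(\frac1{1+b}+\frac12\Big)\le\frac{a^2}b.$$

Therefore $|t|<a/b$, and $x^0+tu$ has the same signs as $x^0$. The nearest point $y$ has these signs too. Consequently $x_s=(e,-e,e,e)$ and $u^Tx_s=0$.

Since $\|x^0\|_1=2(ma+qb)\le4ma$ and $\|u\|^2\le2m$, we obtain

$$f(x_s)\ge-8ma,\qquad0\le\bar f\le8ma,\qquad v(P)\le f(e)\le-2mb^2\le-\tfrac32m.$$

It follows that

$$\frac{f(x_s)}{v(P)}<6a,\qquad\frac{\bar f-f(x_s)}{\bar f-v(P)}<11a.$$

Both quotients tend to zero with $a$. This answers the closing question of [23] in the worst case. The point $x_s$ has no positive guarantee in either measure, even when $r=1$, all multipliers are equal, and $Q$ is negative semidefinite of rank one. On the same instances, Theorem 4.1 applies with $\eta=1$ and gives ratio $1-\varepsilon$.

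## 6. Extension to the max-cut problem.

Let $\tilde Q$ be the adjacency matrix of a loopless graph with nonnegative weights. Then $(P)$ is the max-cut problem with one vertex fixed, and the range ratio of a binary point is the usual approximation ratio of its cut.

If $r=1$, the SDP solution is two-dimensional. The rounding of Goemans described in [2] then gives a cut of expected weight at least $32/(25+5\sqrt5)$ times the SDP bound. This constant is the integrality ratio of the pentagon [7]. We show that no polynomial-time method does better.

A *unique game* is a bipartite graph on $V'\cup V$, without isolated vertices, with a permutation $\pi_{pw}$ of $\{1,\dots,L\}$ on each edge $pw$. A labeling $\ell$ satisfies $pw$ if $\ell(p)=\pi_{pw}(\ell(w))$. The unique games conjecture [12] states that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish games where a fraction $1-\zeta$ of the edges can be satisfied from games where at most a fraction $\zeta$ can be.

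For a multilinear polynomial $g=\sum_S\hat g(S)\prod_{j\in S}\omega_j$, let $T_\vartheta$ multiply $\hat g(S)$ by $\vartheta^{|S|}$, and put

$$\operatorname{Inf}_j^d(g)=\sum_{S\ni j,\ |S|\le d}\hat g(S)^2.$$

**LEMMA 6.1** (see [17, Theorem 3.20]). *For $\vartheta\in(0,1)$ and $\varepsilon>0$ there are $d$ and $\sigma>0$, independent of $L$, with the following property. If $g:\{-1,1\}^L\to[-1,1]$ has $\operatorname{Inf}_j^d(g)\le\sigma$ for all $j$, then $\mathbb E(|T_\vartheta g(Z)|-1)_+^2\le\varepsilon^2$ for a standard normal vector $Z\in\mathbb R^L$.*

The construction below is the product of the pentagon with a perturbation of the graph of [13]. It follows Raghavendra's principle of turning a gap instance into a reduction [20]. The additional point is control of the nullity.

**THEOREM 6.1.** *Assume the unique games conjecture. Then it is NP-hard to approximate weighted max-cut with $r=1$ within any constant ratio greater than $32/(25+5\sqrt5)$, even when an optimal SDP pair is supplied.*

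*Proof.* Let $\rho=\cos(4\pi/5)$. Choose a rational $\rho'\in(\rho,0)$ and a small rational $\varepsilon>0$. Put $\vartheta=\sqrt{\rho'/\rho}$, take $d$ and $\sigma$ from Lemma 6.1, and let $\zeta<\min\{\varepsilon,\varepsilon\sigma^2/(20d)\}$.

Given a unique game, generate a pair of points of $\Omega=V\times\{-1,1\}^L$ as follows. Choose $p\in V'$ with probability proportional to its degree, and choose two independent neighbors $w,w'$. Choose uniform strings $\omega,\omega'$ whose coordinate pairs are independent and have correlation $\rho'$. Form the points $(w,\omega\circ\pi_{pw})$ and $(w',\omega'\circ\pi_{pw'})$. With probability $\varepsilon$, replace the second point by an independent sample from its marginal distribution.

Our graph has vertex set $\mathbb Z_5\times\Omega$. A random edge joins the first point in a uniform layer $i$ to the second point in layer $i+1$. Edge weights are these probabilities.

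For functions $z_i:\Omega\to\{-1,1\}$, put $g_{i,p}(\omega)=\mathbb E_{w\sim p}\,z_i(w,\omega\circ\pi_{pw})$. The corresponding cut has weight $(1-\Phi)/2$, where

$$\Phi=\frac15\sum_{i\in\mathbb Z_5}\Big[(1-\varepsilon)\,\mathbb E_p\langle g_{i,p},T_{\rho'}g_{i+1,p}\rangle+\varepsilon\,\mathbb Ez_i\,\mathbb Ez_{i+1}\Big].\tag{6.1}$$

*Degeneracy degree.* Let $A$ be the self-adjoint transition operator of the pair distribution on $\Omega$. It fixes the constants. Averaging over neighbors is a contraction, and the spectrum of $T_{\rho'}$ lies in $[\rho',1]$. Hence the spectrum of $A$ on functions of mean zero lies in $[\rho',1-\varepsilon]$.

The transition operator of our graph is the tensor product of $A$ with that of the pentagon. The latter has eigenvalues $1$, $\cos(2\pi/5)$ twice, and $\rho$ twice. So the least eigenvalue of the product is $\rho$, with eigenspace spanned by $\cos(4\pi i/5)$ and $\sin(4\pi i/5)$.

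Let $\Delta$ be the diagonal matrix of weighted degrees. Lemma 2.1 applies to $H=\tilde Q-\rho\Delta$ with $\lambda_j=-\rho\Delta_{jj}$. It gives $r=1$ and an explicit optimal pair over $\mathbb Q(\sqrt5)$.

*Positive instances.* If $\ell$ satisfies a fraction $1-\zeta$ of the edges, take $z_i(w,\omega)=\omega_{\ell(w)}$ in every layer. Both sampled edges of the game are satisfied with probability at least $1-2\zeta$. The cut therefore has weight at least

$$(1-\varepsilon)(1-2\zeta)(1-\rho')/2.\tag{6.2}$$

*Negative instances.* Fix any cut. Call $p$ *exceptional* if $\operatorname{Inf}_j^d(g_{i,p})>\sigma$ for some $i$ and $j$, and give such a $p$ the label $j$. Influences are convex and at most 1. Hence at least a fraction $\sigma/2$ of the neighbors $w$ of $p$ satisfy

$$\operatorname{Inf}^d_{\pi_{pw}^{-1}(j)}(z_i(w,\cdot))\ge\sigma/2.$$

For each $w$, at most $10d/\sigma$ labels have such an influence in one of the five layers. Label $w$ uniformly from this list, or arbitrarily if the list is empty. If exceptional vertices had probability at least $\varepsilon$, the expected fraction of satisfied edges would be at least $\varepsilon\sigma^2/(20d)>\zeta$. So they have probability less than $\varepsilon$.

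Now let $p$ be nonexceptional. Take independent standard normal vectors $Z,Z'\in\mathbb R^L$, and put

$$t_i=T_\vartheta g_{i,p}\big(\cos(4\pi i/5)Z+\sin(4\pi i/5)Z'\big).$$

Consecutive arguments have correlation $\rho$, and $\vartheta^2\rho=\rho'$. Hence $\mathbb E\,t_it_{i+1}=\langle g_{i,p},T_{\rho'}g_{i+1,p}\rangle$.

Since $\mathbb Et_i^2\le1$, Lemma 6.1 shows that truncating the $t_i$ to $[-1,1]$ changes each of these expectations by at most $2\varepsilon$. Any five numbers in $[-1,1]$ satisfy $\sum_it_it_{i+1}\ge-3$, because the sum is multilinear and a cut of the pentagon has at most four edges. The same inequality applies to the five means $\mathbb Ez_i$. By (6.1), $\Phi\ge-3/5-3\varepsilon$. Every cut therefore has weight at most $4/5+3\varepsilon/2$.

As $\varepsilon\to0$ and $\rho'\to\rho$, the bound (6.2) tends to $(5+\sqrt5)/8$. The quotient of the two bounds tends to $32/(25+5\sqrt5)$. ∎

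## 7. Conclusions.

For fixed degeneracy degree, the method of [23] strictly improves every inexact SDP bound. We have shown that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time refinement improves the worst-case ratio $1/(r+1)$, or the range ratio $\gamma_r$ for concave objectives. A spectral gap in the slack matrix does help, and its exact effect on the ratio is given by $1/(1+(1-\eta)r)$. The point $x_s$ associated with the distance measure attains none of these guarantees.

We have not determined the threshold for the range ratio of indefinite objectives. For $r=1$ it lies between $4/5$ and $8/\pi^2$, and it would be interesting to know whether the upper value is attained. It also remains to find the threshold for concave objectives under a spectral gap assumption.
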